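# A Simple Proof of Equilibrium Existence and Uniqueness in the Li–Whinston Model of Fake Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Whinston (2020) study a game between a sender of fake data and a receiver who is unsure whether he exists. Their main theorem asserts a unique Markov perfect equilibrium, which they define by a best-response condition and a first-order Hamilton–Jacobi–Bellman equation. We give an elementary proof under that definition, for arbitrary data distributions. The sender's condition becomes an explicit scalar differential equation, and the receiver's strategy is read off from one log-concave function. We assume that fake and ordinary data have different distributions and that the sender's capacity is large enough to make the source harmful. Both assumptions are necessary. Uniqueness holds apart from the sender's payoff-irrelevant action when he is known to exist. The proof also corrects the published equilibrium, which is infeasible for some parameters.

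**Keywords:** fake data, game theory, Markov perfect equilibrium, point process

## 1. Introduction

A sender who inserts fake data into a source profits only while the source is used, and heavier insertion exposes him sooner. Li and Whinston (2020) model this trade-off with point processes. They define a Markov perfect equilibrium (MPE) as a solution of their conditions (7), (15) and (16). Their Theorem 2, on which their subsequent analysis rests, states that exactly one MPE exists.

Theirs is the only earlier proof we know. It guesses the sender's strategy, solves a first-order condition in terms of belief-dependent integrals, and argues for uniqueness by comparing payoffs across strategy profiles as in a zero-sum game. Both halves need repair. The proposed strategy of the receiver can leave her action set, and the players' interests are not strictly opposed (see Section 4).

We prove the theorem with one-variable calculus, using two observations. First, dividing the sender's condition by the drift of the belief turns it into an explicit differential equation, so his strategy need not be guessed. Second, wherever the receiver depends partly on the source, her dependence is a multiple of one elementary log-concave function. The peak of that function is the only place where she can begin to withdraw. This both constructs the equilibrium and rules out any other, with no comparison of payoffs across profiles.

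We assume that the two data distributions differ and that the sender at full capacity makes the source harmful. Li and Whinston impose these conditions in their Sections 4 and 5, and we show that there is no MPE without them. The sender's action at belief one is payoff-irrelevant and is the only quantity left undetermined.

Several ingredients come from earlier work. The indifference intensity, the linear equation for the value in the indifference region, and the binary case of our drift formula are due to Li and Whinston. Their model builds on Anderson and Smith (2013), who characterize the unique equilibrium of a deception game with Brownian noise. Our division step is the standard equivalence of fractional programming (Dinkelbach (1967)). The tangency that fixes our threshold is a form of smooth fit, a principle that Ekström, Lindensjö and Olofsson (2020) use in a related fraud detection game.

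## 2. Model Development

In this section, we recall the model. The constants $\Lambda_0,c,L,r$ are positive.

### 2.1. Players' Information Structure

Ordinary data arrive at rate $\Lambda_0$, and the sender adds fake data at a rate $\lambda\in[0,c]$. The two kinds of data have laws on an arbitrary measurable space. Let $P_0,P_a$ be their densities with respect to the sum of the two laws, so that $P_0+P_a=1$. Integrals without limits are taken against this measure. Put
$$\Delta=P_a-P_0,\qquad N=\Lambda_0P_0+\lambda\big((1-q)P_0+qP_a\big).$$

The receiver assigns probability $q$ to the sender's existence. By Bayes' rule, a piece of data changes $q$ by $g=q(1-q)\lambda\Delta/N$. From the sender's viewpoint, the drift of the belief is
$$D(q,\lambda)=\int(\Lambda_0P_0+\lambda P_a)\,g .$$
Clearly $D(q,0)=0$. Since a posterior is at most one, $g\le 1-q$, and so
$$D(q,c)\le(\Lambda_0+c)(1-q).\tag{1}$$

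### 2.2. Players' Payoff Structure

The receiver chooses her dependence $p\in[0,1]$ on the source. The sender earns the flow $p\lambda$, discounted at rate $r$. The receiver earns the flow
$$p\big((1-q)(\Lambda_0+\lambda)+q(\Lambda_0-L\lambda)\big)=p(\Lambda_0-k\lambda),\qquad k=(1+L)q-1.$$

**Definition 1** *An MPE is a triple $(p,V,\Lambda_a)$ of functions on $[0,1]$ such that, at every $q$,*
$$p(q)\in\arg\max_{\pi\in[0,1]}\ \pi\big(\Lambda_0-k\Lambda_a(q)\big),\tag{R}$$
$$rV(q)=\max_{\lambda\in[0,c]}\big\{p(q)\lambda+V'(q)D(q,\lambda)\big\},\quad\text{with the maximum attained at }\Lambda_a(q).\tag{S}$$
*Here $V$ is differentiable on $(0,1)$ and meets the terminal condition $V(1-)=V(1)=0$. The drift term is zero at the absorbing beliefs $0$ and $1$.*

Condition (R) is Li and Whinston's (7), and (S) combines their (15) and (16). As in their paper, belief changes enter through the first-order term $V'D$, and the maximization includes the dependence of $g$ on $\lambda$. We assume no regularity of $p$ or $\Lambda_a$, no continuity of $V'$, and no monotonicity of $V$.

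## 3. Equilibrium Analysis

Assume throughout this section that the two laws differ and that $Lc>\Lambda_0$. We use two textbook results.

- **Darboux's theorem.** A derivative on an interval has the intermediate value property.
- **The Picard–Lindelöf theorem.** If $F(q,y)$ is continuous and locally Lipschitz in $y$ on an open set, then $y'=F(q,y)$ has a unique maximal solution through each point. The solution continues as long as its graph stays in a compact subset of that set.

Define
$$q^*=\frac{c+\Lambda_0}{c(1+L)}<1,\qquad \bar\lambda(q)=\frac{\Lambda_0}{k}\le c\quad(q\ge q^*).$$
Below $q^*$, condition (R) says that $p=1$. At $q^*$, the choice $p=1$ is optimal against every intensity. Above $q^*$, we have $\bar\lambda<c$, and (R) says that $\Lambda_a\le\bar\lambda$ if $p>0$ and $\Lambda_a\ge\bar\lambda$ if $p<1$.

We first compute the drift for $0<q<1$ and $\lambda>0$. Since $\Lambda_0P_0+\lambda P_a=N+(1-q)\lambda\Delta$ and $\int Ng=0$,
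$$D=q(1-q)^2\int\frac{\lambda^2\Delta^2}{N}.$$
The bound $N\ge\min(\Lambda_0,\lambda q)$ allows differentiation under the integral, which gives
$$\lambda D_\lambda-D=q(1-q)^2\int\frac{\Lambda_0P_0\lambda^2\Delta^2}{N^2},\qquad D_{\lambda\lambda}=2q(1-q)^2\int\frac{(\Lambda_0P_0\Delta)^2}{N^3}.$$
All three quantities are positive, because $\{P_0>P_a\}$ has positive measure. Hence
$$T(q,\lambda)=\lambda-D/D_\lambda$$
satisfies $0<T<\lambda$ and $T_\lambda=DD_{\lambda\lambda}/D_\lambda^2>0$.

For $q^*\le q<1$, put $M(q)=T(q,\bar\lambda)$. At $\lambda=\bar\lambda$, the denominator factors as $N=\bar\lambda q(LP_0+P_a)$. At that intensity, therefore,
$$\frac{D}{\bar\lambda}=A(1-q)^2,\qquad MD_\lambda=\frac{\Lambda_0B(1-q)^2}{q},\tag{2}$$
with the positive constants
$$A=\int\frac{\Delta^2}{LP_0+P_a},\qquad B=\int\frac{P_0\Delta^2}{(LP_0+P_a)^2}.$$
Set $\gamma=1+L+A/B$ and $\rho=r/(\Lambda_0B)$. Dividing $\bar\lambda=M+D/D_\lambda$ by $\bar\lambda M$ and using (2), we get
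$$M(q)=\frac{\Lambda_0}{\gamma q-1}.$$

The function that governs the equilibrium, and its logarithmic derivative, are
$$f(q)=(\gamma q-1)(1-q)^{-\rho}e^{-\rho/(1-q)},\qquad h(q)=\frac{f'(q)}{f(q)}=\frac{\gamma}{\gamma q-1}-\frac{\rho q}{(1-q)^2}.\tag{3}$$
On $[q^*,1)$, $f$ is positive with $f(1-)=0$, and $h$ decreases strictly to $-\infty$. Thus $f$ has the unique maximizer
$$\hat q=\min\{q\in[q^*,1):h(q)\le0\}.$$

Finally, write $u=rV$. For $q\in(0,1)$, $\pi\in[0,1]$ and $y>0$, define
$$\Phi(q,\pi,y)=r\min_{0<\lambda\le c}\frac{y-\pi\lambda}{D(q,\lambda)}.$$

**Lemma 2** *The minimizer exists and is unique. The function $\Phi$ is continuous, strictly decreasing in $\pi$, and increasing and locally Lipschitz in $y$. For $q\ge q^*$ and $\pi>0$,*
$$\Phi(q,\pi,\pi M)=\pi(M'+hM).\tag{4}$$
*At any $q\in(0,1)$ with $u(q)>0$, condition (S) holds if and only if*
$$u'=\Phi(q,p,u)\tag{5}$$
*and $\Lambda_a$ is the corresponding minimizer. In that case, if $q>q^*$, condition (R) is equivalent to*
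$$u\le pM\ \text{ if }p>0,\qquad u\ge pM\ \text{ if }p<1.\tag{6}$$

**Proof** The $\lambda$-derivative of the ratio is $(\pi T-y)D_\lambda/D^2$. The factor $\pi T-y$ is negative for $\lambda\le y$, and it is strictly increasing unless it equals $-y$ throughout. So there is a unique minimizer, and it lies in $[\min(y,c),c]$. Locally, then, the minimum can be taken over a fixed compact interval on which $D>0$. This gives the stated continuity, Lipschitz and monotonicity properties.

If $y=\pi M$, the minimizer is $\bar\lambda$. By (2) and (3),
$$\Phi=-\frac{r\pi}{D_\lambda}=-\pi M\frac{\rho q}{(1-q)^2}=\pi(M'+hM).$$

If $u>0$, the choice $\lambda=0$ yields less than $u$. Condition (S) then says that $V'\le(u-p\lambda)/D$ for all $\lambda\in(0,c]$, with equality at $\Lambda_a$. This proves the claim about (5). For $q>q^*$, the derivative of the ratio at $\bar\lambda$ has the sign of $pM-u$. Hence $\Lambda_a-\bar\lambda$ has the sign of $u-pM$, and (R) becomes (6). ∎

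**Theorem 3** *Suppose that the two data laws differ and that $Lc>\Lambda_0$. Then an MPE exists. It is unique, except that $\Lambda_a(1)$ may be any number in $[\Lambda_0/L,c]$. The receiver's strategy satisfies $p(1)=0$ and*
$$p(q)=\begin{cases}1,&0\le q\le\hat q,\\ f(q)/f(\hat q),&\hat q<q<1.\end{cases}\tag{7}$$

**Proof** At $q=0$, the conditions say that $p=1$, $\Lambda_a=c$ and $V=c/r$. At $q=1$, they say that $V=0$, $p=0$ and $\Lambda_a\in[\Lambda_0/L,c]$. It remains to treat $(0,1)$.

**Existence.** Define $p$ by (7), so that $0<p\le1$. On $[\hat q,1)$, set $u=pM$. Since $p'=hp$ there, (4) gives (5). Condition (6) holds with equality, and $u(1-)=0$.

To the left of $\hat q$, solve $u'=\Phi(q,1,u)$ from $u(\hat q)=M(\hat q)<c$. The constant $c$ solves this equation, and $\Phi(q,1,y)<0$ for $y<c$. Thus $u$ stays in $[M(\hat q),c)$ and extends to all of $(0,\hat q]$. Both one-sided derivatives at $\hat q$ equal $\Phi(\hat q,1,M(\hat q))$, so (5) holds on $(0,1)$. Taking $\Lambda_a$ to be the minimizer gives (S).

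For (R), it remains to check that $u\le M$ on $(q^*,\hat q)$. On that interval $h>0$, so wherever $u\ge M$,
$$u'\ge\Phi(q,1,M)=M'+hM>M'.\tag{8}$$
If $u-M$ were positive somewhere in the interval, it would keep increasing up to $\hat q$, where it is zero. This is impossible.

**Uniqueness.** Take any MPE. The choice $\lambda=0$ in (S) shows that $u\ge0$. At an interior zero of $u$ we therefore have $V'=0$, and (S) forces $p=0$. Since $p=1$ below $q^*$, the function $u$ has a first zero $z\in[q^*,1]$. Lemma 2 applies on $(0,z)$.

*Step 1: $p$ is not identically one on $(0,z)$.* Otherwise, the choice $\lambda=c$ in (S) gives $V'D(q,c)\le u-c\le-c/2$ just to the left of $z$. By (1), $V'\le-\varepsilon/(1-q)$ there, for some $\varepsilon>0$. If $z<1$, the mean value theorem contradicts $V'(z)=0$. If $z=1$, then $V\to-\infty$, which contradicts $V\ge0$.

*Step 2: $p$ is continuous on $(0,z)$.* Fix $\pi\in[0,1]$. The function $u'(q)-\Phi(q,\pi,u(q))$ is a derivative, because its second term is continuous. By (5), it has the sign of $\pi-p(q)$. Darboux's theorem thus gives $p$ the intermediate value property. At a discontinuity, such a function has a whole interval of limit values. But $p=1$ below $q^*$, and (6) gives $p\in\{0,1,u/M\}$ above $q^*$. So $p$ has at most three limit values at any point, and it is continuous.

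*Step 3: $p$ is given by (7).* By Steps 1 and 2, the set $U=\{q\in(0,z):0<p(q)<1\}$ is open and nonempty. Let $(\alpha,\beta)$ be any component, so that $\alpha\ge q^*$. On it, (6) gives $p=u/M$, and then (4) and (5) give $p'=hp$. Hence $p=Cf$ for some $C>0$.

Since $\alpha\notin U$ and $p(\alpha)=Cf(\alpha)>0$, we have $p(\alpha)=1$. As $p<1$ just to the right, $h(\alpha)\le0$. Therefore $0<Cf<1$ on all of $(\alpha,1)$. If $\beta<1$, then $u(\beta)=Cf(\beta)M(\beta)>0$, so $\beta<z$ and $\beta\in U$, a contradiction. Every component thus ends at $1$. It follows that $z=1$ and $U=(\alpha,1)$, and by continuity $p=1$ on $(0,\alpha]$.

If $\alpha=q^*$, then $h(\alpha)\le0$ gives $\alpha=\hat q$. If $\alpha>q^*$, then (6) shows that the differentiable function $u/M$ has an interior maximum, equal to one, at $\alpha$. Its right derivative there is $h(\alpha)$. So $h(\alpha)=0$, and again $\alpha=\hat q$.

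This proves (7), together with $u=pM$ on $[\hat q,1)$. The Picard–Lindelöf theorem now determines $u$ on $(0,\hat q]$ through (5), and Lemma 2 determines $\Lambda_a$. ∎

Li and Whinston's formula takes $\Lambda_a(1)=\Lambda_0/L$. With this convention, the triple is unique on all of $[0,1]$. The two hypotheses cannot be weakened.

**Proposition 4** *If the two data laws coincide, or if $Lc\le\Lambda_0$, no triple satisfies Definition 1.*

**Proof** The argument is given in the Appendix.

## 4. An Illustrative Example

In this section, we compare Theorem 3 with the published solution, using its own parameters. These are $L=c=3$, $r=0.1$ and $\Lambda_0=1$, so that $q^*=1/3$. Data are binary. The first outcome has probability $0.1$ for ordinary data and $p_a$ for fake data.

| $p_a$ | $A$ | $B$ | $h(q^*)$ | $\hat q$ |
|---|---|---|---|---|
| $0.3$ | $4/51$ | $37/2601$ | $\frac{1056}{241}-\frac{7803}{1480}<0$ | $1/3$ |
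| $0.4$ | $12/77$ | $153/5929$ | $\frac{1536}{359}-\frac{5929}{2040}>0$ | $\approx0.372$ |

Li and Whinston set $\Lambda_a=\bar\lambda$ at every belief above $q^*$. In our notation, their equation (24) then reads $p=f/f(q^*)$ on $(q^*,1)$. For $p_a=0.3$, this agrees with (7). For $p_a=0.4$, it exceeds one just above $q^*$ and is infeasible. By (3), the same failure occurs for any two distinct laws once $r$ is small enough.

In such cases the equilibrium has an additional region $(q^*,\hat q)$. There $u<M$, since equality at a point would, by (8), give $u>M$ just to its right. So in this region the receiver depends fully on the source, while the sender stays strictly below the intensity that would make her indifferent.

The published uniqueness argument assumes that every strategy pair is Pareto efficient. However, against a constant intensity in $(0,\Lambda_0/L)$, raising $p$ increases both players' flow payoffs. This is why our proof takes a different route.

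## 5. Conclusions and Future Directions

For distinct data laws and $Lc>\Lambda_0$, the equilibrium conditions of Li and Whinston reduce to one scalar differential equation and the maximization of one log-concave function. This yields existence, uniqueness apart from $\Lambda_a(1)$, and a closed form for the receiver's strategy. That strategy depends on the data laws only through $A$ and $B$.

Like the original theorem, our result concerns the first-order system in Definition 1. One could instead keep the exact increments $V(q+g)-V(q)$, or hold the receiver's updating rule fixed when the sender deviates. These changes give different equilibrium conditions, which we have not treated.

## Appendix

### Proof of Proposition 4

Suppose that $Lc\le\Lambda_0$. Then $kc<\Lambda_0$ for all $q<1$, so (R) forces $p=1$ on $(0,1)$. Condition (S) and the terminal condition give $V'D(q,c)\le-c/2$ near $1$. If the laws coincide, then $D=0$ and this is impossible. Otherwise $D>0$, and (1) gives $V\to-\infty$ as in Step 1, contradicting the terminal condition.

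Now suppose that $Lc>\Lambda_0$ and the laws coincide. Then $D=0$, so $rV=pc$. Below $q^*$, we have $p=1$. Above $q^*$, a positive $p$ would force $\Lambda_a=c>\bar\lambda$ and violate (R), so $p=0$. Thus $V$ jumps at $q^*$ and is not differentiable there. ∎
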